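# SPURIOUS FIXED POINTS OF W-MAPPINGS AND THE SOLVABILITY OF A SPLIT VARIATIONAL INEQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the W-mapping of a sequence of nonexpansive mappings in a Hilbert space without assuming a common fixed point. We assume only that the first $n$ mappings have one at distance $O(\varphi_n)$ from a given point. The weights lie in a compact subinterval of $(0,1)$ and have partial products $\Lambda_n$, and $\{\varphi_n\}$ is nondecreasing with $\sum_{k>n}\Lambda_k\varphi_k=O(\Lambda_n\varphi_n)$. We prove that the fixed points of $W$ are common fixed points for all such families if and only if $\sum 1/(\Lambda_n\varphi_n^2)=\infty$, and we obtain a sharp quantitative form of this statement. In $\mathbb R^d$, $d\geqslant2$, with $\varphi_n=\Lambda_n^{-\theta}$ and $0\leqslant\theta<1$, the residual of $W$ controls the individual residuals with best Hölder exponent $\big(1+\sum_{i=0}^{d-2}(2\theta)^i\big)^{-1}$. The same series decides whether every strong limit of an algorithm of Sun, Liu, Jin and Park, with relaxation parameter in $(0,1)$, solves their split variational inequality problem.

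*Mathematics subject classification* (2020): 47H09, 47H10, 47J25.

*Keywords and phrases:* W-mapping, nonexpansive mappings, split variational inequality, inconsistent problem, error bound.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2$, nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$, and a bounded linear operator $A:H_1\to H_2$. For an operator $B$, we write $VI(B,C)$ for the set of $x\in C$ with $\langle Bx,y-x\rangle\geqslant0$ for all $y\in C$. We write $I(D,R)$ for the solution set of the inclusion $0\in Dx+Rx$.

Split variational inequalities go back to Censor, Gibali and Reich [2]. Sun, Liu, Jin and Park [11] combined them with an inclusion and with infinitely many fixed point constraints. Their problem is to find $x$ such that

$$x\in Fix(S)\cap VI(B,C)\cap I(D,R)\quad\text{and}\quad Ax\in\bigcap_{k=1}^\infty Fix(T_k)\cap VI(F,Q).\tag{1.1}$$

They treat the family $\{T_k\}$ by the mappings $W_n$ and $W=\lim W_n$ of Shimoji and Takahashi [7], which are built from weights $\lambda_k$. The basic fact is that

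$$Fix(W)=\bigcap_{k=1}^\infty Fix(T_k),\tag{1.2}$$

provided the right side is nonempty.

The $n$-th step of their algorithm involves only $T_1,\dots,T_n$. Moreover, [11, Proposition 3.7], which justifies the step size, needs only the solvability of a truncated problem. This is much weaker than the solvability of (1.1). For instance, if the vectors $a_k$ are linearly independent, then every finite part of the system $\langle a_k,x\rangle=b_k$ is solvable, whatever the numbers $b_k$ are. This leads to the following question.

*Suppose that every truncated problem is solvable. If the algorithm converges, must its limit solve (1.1)? In particular, does (1.2) remain true?*

The closest work known to us is that of Sulaver [10]. There (1.2) is proved for all weights in $(0,1)$ with $\Lambda_n=\lambda_1\cdots\lambda_n\to0$. That paper also contains a descent estimate which bounds $\|x-T_kx\|^2$ by a multiple of $\|x-Wx\|\,\|x-p\|$, where $p$ is a common fixed point. Sipoş [8] has a similar bound for finite convex combinations. These results require a common fixed point, and the bounds deteriorate as it moves away. For a single maximal monotone operator, it is classical that bounded proximal iterates imply solvability [5]. We know of no result of this kind for (1.1).

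We show that the answer depends on how fast the truncated solution sets recede. For regular growth bounds $\varphi_n$ and weights bounded away from $0$ and $1$, it is positive exactly when

$$\sum_{n=1}^\infty\frac1{\Lambda_n\varphi_n^2}=\infty\tag{1.3}$$

(Corollary 3.5 and Theorem 3.12). For example, if all weights equal $1/2$, then growth $2^{n/2}n^{\eta}$ guarantees (1.2) for $\eta=1/2$ but for no larger $\eta$. Theorem 3.4 gives the sharp residual bound behind this criterion, and it also improves the bound just quoted for consistent families. Theorem 3.7 gives the sharp exponent in each finite dimension for power growth.

Two ideas come from elsewhere. The cutoff in Lemma 3.2 is the one used in recurrence criteria for networks and manifolds ([3], [4]). The induction in Theorem 3.7 gains one dimension at each step, as in error bounds obtained by facial reduction [9].

## 2. Preliminaries

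In this section $Q$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection onto $Q$ is denoted by $P_Q$, and weak convergence by $\rightharpoonup$.

**DEFINITION 2.1.** A mapping $T:Q\to H$ is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if $T=(1-t)I+tU$ with $U$ nonexpansive and $t\in(0,1)$. It is *$\beta$-inverse strongly monotone*, where $\beta>0$, if $\langle Tx-Ty,x-y\rangle\geqslant\beta\|Tx-Ty\|^2$ for all $x,y\in Q$.

**LEMMA 2.2.** ([1])

*(1) If $T$ is nonexpansive, then $Fix(T)$ is closed and convex. If also $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

*(2) If $T$ is averaged, there is $c_0>0$ with $\|Tx-p\|^2\leqslant\|x-p\|^2-c_0\|x-Tx\|^2$ for all $x\in Q$ and $p\in Fix(T)$.*

*(3) If two averaged self-mappings have a common fixed point, then the fixed points of their composition are their common fixed points.*

*(4) Let $B:Q\to H$ be $\beta$-inverse strongly monotone, let $0<\gamma<2\beta$, and let $R$ be maximal monotone with domain in $Q$. Put $J_{R,\gamma}=(I+\gamma R)^{-1}$. Then $P_Q(I-\gamma B)$ and $J_{R,\gamma}(I-\gamma B)$ are averaged, with fixed point sets $VI(B,Q)$ and $I(B,R)$.*

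**LEMMA 2.3.** ([6], [12]) *Let $\varpi_n\geqslant0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\varpi_{n+1}\leqslant(1-\alpha_n)\varpi_n+\alpha_n\pi_n$. Then $\varpi_n\to0$ under either of the following conditions:*

*(1) $\limsup_i\pi_{n_i}\leqslant0$ for every subsequence with $\liminf_i(\varpi_{n_i+1}-\varpi_{n_i})\geqslant0$;*

*(2) $\sum\alpha_n|\pi_n|<\infty$.*

Throughout the paper the weights satisfy $0<a\leqslant\lambda_k\leqslant b<1$, and

$$\Lambda_0=1,\qquad\Lambda_n=\lambda_1\cdots\lambda_n,\qquad s_n=1/\Lambda_n,\qquad\nu=1-b.$$

Thus $s_k-s_{k-1}\geqslant\nu s_k$. For nonexpansive mappings $T_k:Q\to Q$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\leqslant k\leqslant n),\qquad W_n=U_{n,1}.$$

We write $K_n=\bigcap_{k\leqslant n}Fix(T_k)$ and $K_\infty=\bigcap_nK_n$. A bound on $\operatorname{dist}(x,K_n)$ always includes the assumption $K_n\neq\emptyset$. By weak compactness, $K_\infty\ne\emptyset$ exactly when these distances are bounded.

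**DEFINITION 2.4.** A nondecreasing positive sequence $\{\varphi_n\}$ is a *gauge* if, for some $M>0$,

$$\sum_{k>n}\Lambda_k\varphi_k\leqslant M\Lambda_n\varphi_n\qquad(n\geqslant1).\tag{2.1}$$

For a gauge and $\varepsilon\geqslant0$ we put

$$G_{r,N}=\sum_{m=r}^N\frac1{\Lambda_m\varphi_m^2},\qquad\Theta_r(\varepsilon)=\inf_{N\geqslant r}\Big\{\varepsilon\varphi_N+\frac1{G_{r,N}}\Big\}.$$

**REMARK 2.5.** The sequence $n^\eta\Lambda_n^{-\theta}$ is a gauge whenever $\eta\geqslant0$ and $0\leqslant\theta<1$. Condition (1.3) is equivalent to $\Theta_r(0)=0$. Keeping only the first term on the left of (2.1), we get

$$\varphi_{n+1}\leqslant\frac Ma\varphi_n,\qquad G_{r+1,N+1}\geqslant\frac a{M^2}G_{r,N}.\tag{2.2}$$

## 3. Main results

We first rescale the recursion that defines $W_n$. Given $x\in Q$ and $n\geqslant1$, let $v_k=\Lambda_{k-1}(U_{n,k}x-x)$ for $k\leqslant n$, and let $v_k=0$ for $k>n$. Then $v_1=W_nx-x$ and

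$$T_k(x+s_kv_{k+1})=x+s_kv_k\qquad(k\leqslant n).\tag{3.1}$$

For $m\geqslant0$, put $w_m=v_1-v_{m+1}$ and

$$E_m=\sum_{k=1}^ms_k\big(\|v_k\|^2-\|v_{k+1}\|^2\big)=\|v_1\|^2+\sum_{k=1}^m(s_k-s_{k-1})\|v_k\|^2-s_m\|v_{m+1}\|^2.\tag{3.2}$$

**LEMMA 3.1.** *(1) We have $\|v_{m+1}\|\leqslant\sum_{k>m}\Lambda_k\|x-T_kx\|$ for $m\geqslant0$, and $\|x-T_kx\|\leqslant s_k(\|v_k\|+\|v_{k+1}\|)$ for $k\leqslant n$.*

*(2) If $0\leqslant i<m$ and $p\in K_m$, then $2\langle w_m-w_i,p-x\rangle\geqslant E_m-E_i$.*

*(3) Suppose that $\sum\Lambda_k\|x-T_kx\|<\infty$ for one, and hence every, $x\in Q$. Then each $v_k$ converges as $n\to\infty$, and the limits satisfy (1) and (2) with $n=\infty$. In particular, $W=\lim W_n$ exists and is nonexpansive, and $\|Wx-W_nx\|\leqslant\sum_{k>n}\Lambda_k\|x-T_kx\|$.*

*Proof.* By (3.1), $\|x+s_kv_k-T_kx\|\leqslant s_k\|v_{k+1}\|$. This gives the second estimate in (1). It also gives $\|v_k\|\leqslant\|v_{k+1}\|+\Lambda_k\|x-T_kx\|$, and the first estimate follows by summation.

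If $T_kp=p$, then $\|x+s_kv_k-p\|\leqslant\|x+s_kv_{k+1}-p\|$, that is,

$$2\langle v_k-v_{k+1},p-x\rangle\geqslant s_k\big(\|v_k\|^2-\|v_{k+1}\|^2\big).$$

This holds trivially for $k>n$. Summing over $i<k\leqslant m$ proves (2).

Finally, if $\{v'_k\}$ is another sequence satisfying (3.1) for $k\leqslant n$, then $\|v_k-v_k'\|\leqslant\|v_{k+1}-v'_{k+1}\|$ for these $k$. Hence

$$\|v_k-v'_k\|\leqslant\|v'_{n+1}\|\qquad(k\leqslant n+1).\tag{3.3}$$

Apply this to the sequence belonging to $W_{n'}$, where $n'>n$, and use (1). This proves (3). $\square$

Write $\Phi_r(x)=\sum_{k\leqslant r}\Lambda_k\|x-T_kx\|^2$. By Lemma 3.1(1),

$$\Phi_r(x)\leqslant4\sum_{k\leqslant r+1}s_k\|v_k\|^2\qquad(r\leqslant n).\tag{3.4}$$

The function

$$\Delta_n(x,p)=\|x-p\|^2-\|W_nx-p\|^2=2\langle v_1,p-x\rangle-\|v_1\|^2$$

is affine in $p$. For $p\in K_m$, Lemma 3.1(2) with $i=0$ gives

$$\Delta_n(x,p)\geqslant\nu\sum_{k\leqslant m}s_k\|v_k\|^2-\|v_{m+1}\|\big(s_m\|v_{m+1}\|+2\|x-p\|\big).\tag{3.5}$$

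Taking $m=n$, we recover a form of the descent estimate [10, Theorem 3.1]:

$$\Delta_n(x,p)\geqslant\frac\nu4\Phi_n(x)\qquad(p\in K_n).\tag{3.6}$$

The next lemma shows that a suitable average of truncated solutions can replace a common fixed point in (3.6), with an error that does not depend on $n$.

**LEMMA 3.2.** *Let $\{\varphi_m\}$ be a gauge and let $N>r\geqslant1$. There are numbers $\mu_{r+1},\dots,\mu_N\geqslant0$ with sum $1$, depending only on $r$, $N$, the weights and the gauge, with the following property. If $x\in Q$, $p_m\in K_m$ and $\|x-p_m\|\leqslant\rho\varphi_m$ for all $m$, then $p=\sum\mu_mp_m$ satisfies*

$$\Delta_n(x,p)\geqslant\frac\nu4\Phi_r(x)-\frac{8(M+1)^2\rho^2}{\nu\,G_{r+1,N}}\qquad(n\geqslant r).$$

*Proof.* Put $L=2(M+1)\rho$. Since $\|x-T_kx\|\leqslant2\rho\varphi_k$, Lemma 3.1(1) and (2.1) give $\|v_{m+1}\|\leqslant2M\rho\Lambda_m\varphi_m$. By (3.5),

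$$\Delta_n(x,p_m)\geqslant\nu\sum_{k\leqslant m}s_k\|v_k\|^2-L\varphi_m\|v_{m+1}\|.\tag{3.7}$$

Let $G=G_{r+1,N}$. Define $\chi_m=1$ for $m\leqslant r$, $\chi_m=G_{m,N}/G$ for $r<m\leqslant N$, and $\chi_{N+1}=0$. For $r<m\leqslant N$, put

$$\eta_m=\chi_m-\chi_{m+1}=\frac1{G\Lambda_m\varphi_m^2},\qquad\mu_m=\chi_m^2-\chi_{m+1}^2=2\eta_m\chi_{m+1}+\eta_m^2.$$

We apply Young's inequality to the first part of $\mu_m$, and the bound $\|v_{m+1}\|\leqslant L\Lambda_m\varphi_m$ to the second. This gives

$$\mu_mL\varphi_m\|v_{m+1}\|\leqslant\nu\chi_{m+1}^2s_{m+1}\|v_{m+1}\|^2+\frac{2L^2}\nu\Lambda_m\varphi_m^2\eta_m^2.$$

Moreover,

$$\sum_m\mu_m\sum_{k\leqslant m}s_k\|v_k\|^2=\sum_{k\leqslant N}\chi_k^2s_k\|v_k\|^2,\qquad\sum_m\Lambda_m\varphi_m^2\eta_m^2=\frac1G.$$

Multiply (3.7) by $\mu_m$ and sum over $m$. The terms with $k\geqslant r+2$ cancel, and we obtain

$$\Delta_n(x,p)\geqslant\nu\sum_{k\leqslant r+1}s_k\|v_k\|^2-\frac{2L^2}{\nu G}.$$

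Now use (3.4). $\square$

All our examples come from one construction. Let $1\leqslant J\leqslant\infty$, and choose integers $1\leqslant n_0<n_1<\cdots$ indexed by $j\leqslant J$. If $J$ is finite, put $n_{J+1}=\infty$. For $1\leqslant j\leqslant J+1$, choose numbers $h_j>0$ and orthonormal vectors $f_j\in H$, and put $h_0=0$, $f_0=0$. Let $T_{n_j}$ be the projection of $H$ onto the hyperplane

$$\{p:\langle h_jf_j-h_{j+1}f_{j+1},p\rangle=s_{n_j}h_j^2\}\qquad(0\leqslant j\leqslant J),$$

and let all other $T_k$ be the identity. We call this family a *chain*, and write $\sigma_j=\sum_{i\leqslant j}s_{n_i}h_i^2$.

**LEMMA 3.3.** *For a chain and $n_j\leqslant n<n_{j+1}$,*

$$\operatorname{dist}(0,K_n)^2=\sum_{i=1}^j\frac{\sigma_i^2}{h_{i+1}^2},\qquad\|T_{n_j}0\|=\frac{s_{n_j}h_j^2}{(h_j^2+h_{j+1}^2)^{1/2}},\qquad\|W_n0\|\leqslant h_{j+1}.$$

*Proof.* Adding the equations of the hyperplanes shows that $K_n$ is described by $\langle f_{i+1},p\rangle=-\sigma_i/h_{i+1}$ for $0\leqslant i\leqslant j$. This gives the first formula. The second is the distance from $0$ to a hyperplane.

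Put $v_k'=0$ for $k\leqslant n_0$, and $v'_k=h_if_i$ for $n_{i-1}<k\leqslant n_i$. For $k=n_i$, the point $s_kv_k'$ lies on the $i$-th hyperplane, and $v'_k-v'_{k+1}$ is normal to it. For all other $k$, we have $v'_k=v'_{k+1}$. Thus $\{v_k'\}$ satisfies (3.1) at $x=0$. Since $v'_1=0$, the last assertion follows from (3.3). $\square$

**THEOREM 3.4.** *Let $\{\varphi_n\}$ be a gauge. There are constants $c_1,c_2>0$, depending only on $a,b,M$, with the following properties.*

*(1) If $x\in Q$ and $\operatorname{dist}(x,K_n)\leqslant\varphi_n$ for all $n$, then $W$ exists. If also $\|x-Wx\|\leqslant\varepsilon$, then*

$$\sum_{k\leqslant r}\Lambda_k\|x-T_kx\|^2\leqslant c_1\Theta_r(\varepsilon)\qquad(r\geqslant1).$$

*(2) Let $r\geqslant2$, $0\leqslant\varepsilon\leqslant\Lambda_r\varphi_r$ and $\Theta_r(\varepsilon)>0$. Then some chain in $\ell^2$ satisfies the hypotheses of (1) at $x=0$, and*

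$$\Lambda_r\|T_r0\|^2\geqslant c_2\Theta_r(\varepsilon).$$

*This chain has a common fixed point if $\varepsilon>0$, and has none if $\varepsilon=0$.*

*Proof.* (1) Existence follows from Lemma 3.1(3). Given $N\geqslant r$, apply Lemma 3.2 with $p_m=P_{K_m}x$, with $\rho=1$ and with $N+1$ in place of $N$. Since $\|x-p\|\leqslant\varphi_{N+1}$, we have $\lim_n\Delta_n(x,p)\leqslant2\varepsilon\varphi_{N+1}$. The assertion follows from (2.2).

(2) We first choose $N\in[r,\infty]$ and $t>0$ such that

$$tG_{r,N}\leqslant1,\qquad\Theta_r(\varepsilon)\leqslant\max\{1,2M/a\}\,t.\tag{3.8}$$

If $\varepsilon=0$, take $N=\infty$ and $t=1/G_{r,\infty}$. If $\varepsilon>0$, the quantity $\varepsilon\varphi_NG_{r,N}$ is at most $1$ for $N=r$. It is at least $\varepsilon/(\Lambda_N\varphi_N)$, which tends to infinity. Let $N$ be the last index at which it is at most $1$, and put $t=\varepsilon\varphi_N$. Then $\Theta_r(\varepsilon)\leqslant2\varepsilon\varphi_{N+1}$, and (3.8) follows from (2.2).

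Put $L=(1-\sqrt b)^{-1}$, and define $\psi_k>0$ for $r\leqslant k\leqslant N$ by

$$\psi_k^{-2}=\sum_{m=k}^Nb^{-(m-k)/2}\varphi_m^{-2}.$$

Since $s_k\leqslant b^{m-k}s_m$ for $k\leqslant m$, interchanging the sums gives

$$\sum_{k=r}^Ns_k\psi_k^{-2}\leqslant LG_{r,N}\leqslant L/t.\tag{3.9}$$

In particular, the defining sums are finite. We also have $\psi_k\leqslant\varphi_k$ and $\psi_k^2\leqslant\sqrt b\,\psi_{k+1}^2$, and $\psi_N=\varphi_N$ if $N$ is finite.

Take the chain with

$$J=N-r+1,\qquad n_j=r-1+j,\qquad h_1=\sqrt{\Lambda_rt},\qquad h_{j+1}=t/\psi_{n_j}\quad(1\leqslant j\leqslant J).$$

By (3.9), $t\leqslant\sigma_j\leqslant(1+L/a)t$ for $1\leqslant j\leqslant J$. Lemma 3.3 yields

$$\operatorname{dist}(0,K_n)\leqslant\sqrt L(1+L/a)\varphi_n,\qquad\Lambda_r\|T_r0\|^2=\frac t{1+ts_r\psi_r^{-2}}\geqslant\frac t{1+L}.$$

If $N$ is finite, then $\|W0\|\leqslant t/\varphi_N=\varepsilon$ and $K_\infty=K_N\neq\emptyset$. If $N=\infty$, then $\psi_n\to\infty$. In that case $W0=0$, and $K_\infty=\emptyset$ because $\operatorname{dist}(0,K_n)\geqslant\psi_n$ for $n\geqslant r$. It remains to shrink all the hyperplanes towards the origin by the factor $\sqrt L(1+L/a)$. $\square$

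**COROLLARY 3.5.** *Let $\{\varphi_n\}$ be a gauge. The equality $Fix(W)=K_\infty$ holds for all nonexpansive families in Hilbert spaces with $\operatorname{dist}(0,K_n)=O(\varphi_n)$ if and only if (1.3) holds. Both sets are allowed to be empty.*

*Proof.* Clearly $K_\infty\subset Fix(W)$. If (1.3) holds and $Wx=x$, apply Theorem 3.4(1) to a constant multiple of the gauge. This gives $T_kx=x$ for all $k$. If (1.3) fails, apply Theorem 3.4(2) with $\varepsilon=0$. $\square$

**REMARK 3.6.** The regularity condition (2.1) cannot simply be omitted. Take an infinite chain with $h_j=2^{-j}$ for $j\geqslant1$. By Lemmas 3.1 and 3.3, $W$ exists, $W0=0$ and $K_\infty=\emptyset$. The sequence $\varphi_n=1+\operatorname{dist}(0,K_n)$ is constant for $n_j\leqslant n<n_{j+1}$, and its value there does not depend on $n_{j+1}$. Hence it satisfies (1.3) if the $n_j$ increase fast enough.

Consider now $\varphi_n=\Lambda_n^{-\theta}$, and fix $r\geqslant2$. By Theorem 3.4, the largest possible value of $\|x-T_rx\|$ has the following order as $\varepsilon\to0$:

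$$\varepsilon^{(1-2\theta)/(2-2\theta)}\ \ \text{if }\theta<\tfrac12,\qquad(\log1/\varepsilon)^{-1/2}\ \ \text{if }\theta=\tfrac12,\qquad1\ \ \text{if }\theta>\tfrac12.\tag{3.10}$$

The next theorem shows how this behavior develops as the dimension grows. Define

$$e_1=1,\qquad e_{j+1}=2-2\theta+2\theta e_j,\qquad\text{so that}\qquad e_d=1+\sum_{i=0}^{d-2}(2\theta)^i.$$

**THEOREM 3.7.** *Let $H=\mathbb R^d$ with $d\geqslant2$, let $0\leqslant\theta<1$ and let $r\geqslant1$. There is a constant $c$, depending only on $a,b,\theta,r,d$, such that*

$$\|x-T_rx\|\leqslant c\,\|x-Wx\|^{1/e_d}$$

*whenever $x\in Q$ and $\operatorname{dist}(x,K_n)\leqslant\Lambda_n^{-\theta}$ for all $n$. For $r\geqslant2$, no larger exponent has this property, even for chains with a common fixed point.*

*Proof.* Positive constants denoted by $c,c'$ depend only on $a,b,\theta,r,d$ and may change from line to line. Translate so that $x=0$, and use the vectors $v_k$ with $n=\infty$. By Lemma 3.1(1), they are bounded by a constant and tend to $0$. Put

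$$\varepsilon=\|v_1\|,\qquad h=\max_{k\leqslant r+1}\|v_k\|=\|v_l\|,\quad\text{where }l\leqslant r+1.$$

Since $\|T_r0\|\leqslant2s_rh$, it suffices to prove $\varepsilon\geqslant ch^{e_d}$. We may assume that $h>0$.

*Step 1. Records.* Call $m\geqslant l$ a *record* if $\|v_{m+1}\|\leqslant h\sqrt{\nu/2}$ and $\|v_{m+1}\|<\|v_k\|$ for $l\leqslant k\leqslant m$. For a record, (3.2) gives

$$E_m\geqslant\big[(s_l-s_{l-1})h^2-s_l\|v_{m+1}\|^2\big]+\sum_{k=l+1}^m(s_k-s_{k-1})\big(\|v_k\|^2-\|v_{m+1}\|^2\big).$$

The bracket is at least $\nu s_lh^2/2$, and every term of the sum is nonnegative. Therefore, whether $m=l$ or $m>l$,

$$E_m\geqslant\frac\nu2\max\big\{h^2,\ s_m(\|v_m\|^2-\|v_{m+1}\|^2)\big\}.\tag{3.11}$$

If $m<m'$ are records, then

$$E_{m'}-E_m=s_m\|v_{m+1}\|^2+\sum_{k=m+1}^{m'}(s_k-s_{k-1})\|v_k\|^2-s_{m'}\|v_{m'+1}\|^2\geqslant0,$$

because the positive coefficients add up to $s_{m'}$. By Lemma 3.1(2), for records $m\leqslant m'$,

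$$0<E_m/2\leqslant\langle w_m,p\rangle\leqslant\langle w_{m'},p\rangle\qquad(p\in K_{m'}).\tag{3.12}$$

*Step 2. For $0<t\leqslant h\sqrt{\nu/2}$, there is a record $m$ with*

$$\|v_{m+1}\|\leqslant t,\qquad E_ms_m^{-\theta}\geqslant ch^{2-2\theta}t^{2\theta}.\tag{3.13}$$

Let $\mathcal M$ be the set of records with $\|v_{m+1}\|\leqslant t$. Its least element $m_0$ is the first $m\geqslant l$ with $\|v_{m+1}\|\leqslant t$. Put $\Gamma=\sup_{m\in\mathcal M}E_ms_m^{-\theta}$, which we may assume to be finite.

The quantity $\min_{l\leqslant k\leqslant m}\|v_k\|^2$ exceeds $t^2$ at $m=m_0$ and tends to $0$. For $m\geqslant m_0$, it drops between $m$ and $m+1$ only if $m\in\mathcal M$, and then by at most $\|v_m\|^2-\|v_{m+1}\|^2$. Hence (3.11) gives

$$t^2\leqslant\frac2\nu\Gamma\sum_{m\geqslant m_0}s_m^{\theta-1}\leqslant c'\Gamma s_{m_0}^{\theta-1},\qquad h^2\leqslant\frac2\nu\Gamma s_{m_0}^\theta.$$

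Raise these inequalities to the powers $\theta$ and $1-\theta$ and multiply them. The powers of $s_{m_0}$ cancel, and (3.13) follows.

*Step 3. Induction on the dimension.* We construct numbers $t_j$ with $ch^{e_j}\leqslant t_j\leqslant h\sqrt{\nu/2}$, and stop as soon as $\varepsilon>t_j$. Whenever $\varepsilon\leqslant t_j$, we also construct a $j$-dimensional subspace $V_j$ such that

$$4t_j\|P_{V_j}p\|\leqslant\langle w_m,p\rangle\quad\text{for all records $m$ with }\|v_{m+1}\|\leqslant t_j\text{ and all }p\in K_m.\tag{3.14}$$

Put $t_1=\nu h/(16s_r)$, and suppose that $\varepsilon\leqslant t_1$. Then $l\geqslant2$ and $\|w_{l-1}\|\geqslant h/2$. By (3.2) and the choice of $l$, we have $-s_rh^2\leqslant E_{l-1}\leqslant0$. For a record $m$ and $p\in K_m$, Lemma 3.1(2) now gives

$$-s_rh^2/2\leqslant\langle w_{l-1},p\rangle\leqslant\langle w_m,p\rangle.$$

Also $h^2\leqslant(4/\nu)\langle w_m,p\rangle$ by (3.11) and (3.12). Thus $|\langle w_{l-1},p\rangle|\leqslant(2s_r/\nu)\langle w_m,p\rangle$, and (3.14) holds with $V_1=\mathbb Rw_{l-1}$.

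Suppose that $\varepsilon\leqslant t_j$ and that (3.14) holds. Choose $m$ by Step 2 with $t=t_j$, and put $g=w_m-P_{V_j}w_m$. Since $\|w_m\|\leqslant2t_j$, (3.14) gives $|\langle P_{V_j}w_m,p\rangle|\leqslant\frac12\langle w_m,p\rangle$ for $p\in K_m$. Hence

$$\tfrac12\langle w_m,p\rangle\leqslant\langle g,p\rangle\leqslant\tfrac32\langle w_m,p\rangle\qquad(p\in K_m).\tag{3.15}$$

Take $p\in K_m$ with $\|p\|\leqslant s_m^\theta$. Then (3.12), (3.13) and (3.15) give

$$\|g\|\geqslant\tfrac14E_ms_m^{-\theta}\geqslant ch^{e_{j+1}}>0.$$

In particular, $j<d$. Put $t_{j+1}=\|g\|/8\leqslant t_j$ and $V_{j+1}=V_j\oplus\mathbb Rg$.

Suppose that $\varepsilon\leqslant t_{j+1}$. Then $\|v_{m+1}\|\geqslant\|g\|-\varepsilon>t_{j+1}$, so every record $m'$ with $\|v_{m'+1}\|\leqslant t_{j+1}$ comes after $m$. For $p\in K_{m'}$, (3.14), (3.15) and (3.12) yield

$$\|P_{V_{j+1}}p\|\leqslant\Big(\frac1{4t_j}+\frac3{2\|g\|}\Big)\langle w_m,p\rangle\leqslant\frac2{\|g\|}\langle w_{m'},p\rangle.$$

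This is (3.14) for $j+1$.

Since $\varepsilon\leqslant t_j$ forces $j<d$, the construction stops at some $j\leqslant d$. Then $\varepsilon>ch^{e_j}\geqslant c'h^{e_d}$, because $h$ is bounded and $e_j\leqslant e_d$.

*Step 4. Sharpness.* Let $r\geqslant2$. If $\theta=0$, then $e_d=e_2$, and it suffices to use the chain below with $d=2$. We may therefore assume that $e_1<\dots<e_d$.

For small $h>0$, take the chain with $J=d-1$, $n_0=r-1$, $n_1=r$ and $h_j=h^{e_j}$. For $2\leqslant j\leqslant d-1$, let $n_j$ be the least $n$ with $s_n\geqslant h^{2-2e_j}$. These indices increase strictly when $h$ is small. We have $\sigma_j\leqslant ch^2$, and hence

$$\sigma_j/h_{j+1}\leqslant ch^{2-e_{j+1}}=ch^{\theta(2-2e_j)}\leqslant cs_{n_j}^\theta.$$

By Lemma 3.3,

$$\operatorname{dist}(0,K_n)\leqslant c\Lambda_n^{-\theta},\qquad\|W0\|\leqslant h^{e_d},\qquad\|T_r0\|\geqslant h/\sqrt2.$$

Rescale by a constant and let $h\to0$. $\square$

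**REMARK 3.8.** For $\theta<1/2$, the exponent $1/e_d$ tends to the exponent in (3.10) as $d\to\infty$. For $\theta=1/2$ it equals $1/d$, and for $\theta>1/2$ it is exponentially small in $d$.

By (2.1), the tails of $\sum\Lambda_k\varphi_k$ decrease with ratio at most $M/(M+1)$. Since $\Lambda_n\geqslant a^n$, every gauge is $O(\Lambda_n^{-\theta})$ for some $\theta<1$. Thus in finite dimensions $Fix(W)=K_\infty$ holds under every gauge bound, whether or not (1.3) holds.

We now return to problem (1.1). Let $\Omega$ be its solution set. Let $\Omega_n$ be the set obtained by keeping only $T_1,\dots,T_n$, and let $\hat\Omega$ be the set obtained from $\Omega$ by dropping the constraint $x\in I(D,R)$. We fix $x^\dagger\in C$ and use the following assumptions.

(H1): $S:C\to C$ and $T_k:Q\to Q$ are nonexpansive, and $R$ is maximal monotone on $H_1$ with domain in $C$.

(H2): $B,D:C\to H_1$ and $F:H_2\to H_2$ are inverse strongly monotone with constants $\beta,\kappa,\alpha$, respectively.

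(H3): $\gamma\in(0,2\beta)$, $\lambda\in(0,2\kappa)$, $\xi\in(0,2\alpha)$ and $\delta,\varsigma,\alpha_n\in(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

(H4): Every $\Omega_n$ is nonempty, and $\operatorname{dist}(x^\dagger,\Omega_n)=O(\varphi_n)$ for a gauge $\{\varphi_n\}$.

Put

$$\mathcal S=((1-\delta)I+\delta S)P_C(I-\gamma B),\qquad\mathcal P=P_Q(I-\xi F),\qquad\mathcal J=J_{R,\lambda}(I-\lambda D).$$

If $\Omega_1\neq\emptyset$, then by Lemma 2.2 their fixed point sets are $Fix(S)\cap VI(B,C)$, $VI(F,Q)$ and $I(D,R)$. We choose one constant $c_0$ in Lemma 2.2(2) for both $\mathcal P$ and $\mathcal J$.

**ALGORITHM 3.9.** ([11, Algorithm 3.5]) Starting from $x_1\in C$, compute

$$y_n=x_n-\mathcal Sx_n,\qquad q_n=\mathcal PAx_n,\qquad z_n=Ax_n-W_nq_n,$$

$$u_n=P_C\big(x_n-\varsigma\tau_n(y_n+A^*z_n)\big),\qquad x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)\mathcal Ju_n.$$

Here $\tau_n=(\|y_n\|^2+\|z_n\|^2)/\|y_n+A^*z_n\|^2$ if the denominator is nonzero, and $\tau_n=1$ otherwise. In both cases,

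$$\tau_n\geqslant\tau_*:=(1+\|A\|^2)^{-1},\qquad\tau_n\|y_n+A^*z_n\|^2\leqslant\|y_n\|^2+\|z_n\|^2.\tag{3.16}$$

**REMARK 3.10.** The range $\varsigma\in(0,2)$ is allowed in [11], but the estimate (3.7) there gives descent only for $\varsigma<1$. Some restriction is necessary. On the real line, take $S=-I$, $T_k=I$, $A=B=D=F=R=0$ and $x^\dagger=0$. Then $x_{n+1}=(1-\alpha_n)(1-2\delta\varsigma)x_n$, which diverges if $\delta\varsigma>1$ and $x_1\ne0$.

For $r\leqslant n$, put $\zeta_n=c_0\|u_n-\mathcal Ju_n\|^2$ and

$$\mathcal R_{n,r}=(1-\varsigma)(\|y_n\|^2+\|z_n\|^2)+c_0\|Ax_n-q_n\|^2+\frac\nu4\Phi_r(q_n).$$

**PROPOSITION 3.11.** *Assume (H1)–(H3) and $\Omega_1\neq\emptyset$.*

*(1) Suppose that $\mathcal Sp=p$, $\mathcal PAp=Ap$ and $\Delta_n(q_n,Ap)\geqslant\frac\nu4\Phi_r(q_n)-\varepsilon$. Then*

$$\|u_n-p\|^2\leqslant\|x_n-p\|^2-\varsigma\tau_n(\mathcal R_{n,r}-\varepsilon).\tag{3.17}$$

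*If also $\mathcal Jp=p$, then*

$$\|x_{n+1}-p\|^2\leqslant\|x_n-p\|^2+\alpha_n\|x^\dagger-p\|^2-\varsigma\tau_n(\mathcal R_{n,r}-\varepsilon)-\zeta_n.\tag{3.18}$$

*(2) Suppose that $x_{n_i}\rightharpoonup\bar x$, $r_i\to\infty$ and $\mathcal R_{n_i,r_i}\to0$. Then $\bar x\in\hat\Omega$. If also $\tau_{n_i}\mathcal R_{n_i,r_i}+\zeta_{n_i}\to0$, then $\bar x\in\Omega$ and $x_{n_i+1}\rightharpoonup\bar x$.*

*Proof.* (1) Since $\mathcal S$ is nonexpansive, $2\langle y_n,x_n-p\rangle\geqslant\|y_n\|^2$. Also,

$$\begin{aligned}2\langle z_n,Ax_n-Ap\rangle&=\|z_n\|^2+\|Ax_n-Ap\|^2-\|W_nq_n-Ap\|^2\\&\geqslant\|z_n\|^2+c_0\|Ax_n-q_n\|^2+\Delta_n(q_n,Ap).\end{aligned}$$

Expand $\|x_n-p-\varsigma\tau_n(y_n+A^*z_n)\|^2$ and use (3.16) to obtain (3.17). If $\mathcal Jp=p$, then convexity gives

$$\|x_{n+1}-p\|^2\leqslant\alpha_n\|x^\dagger-p\|^2+\|\mathcal Ju_n-p\|^2\leqslant\alpha_n\|x^\dagger-p\|^2+\|u_n-p\|^2-\zeta_n,$$

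and (3.18) follows.

(2) Along the subsequence, $y_n\to0$, $Ax_n-q_n\to0$, and $q_n-T_kq_n\to0$ for each $k$. Lemma 2.2(1) gives $\bar x\in\hat\Omega$.

By (3.16), $\|u_n-x_n\|^2\leqslant\tau_n(\|y_n\|^2+\|z_n\|^2)$. The additional hypothesis therefore gives $u_{n_i}-x_{n_i}\to0$ and $u_{n_i}-\mathcal Ju_{n_i}\to0$. Hence $\mathcal J\bar x=\bar x$ and $x_{n_i+1}\rightharpoonup\bar x$. $\square$

Part (1) of the next theorem is [11, Theorem 3.9] for $\varsigma<1$. We include a short proof because of Remark 3.10.

**THEOREM 3.12.** *Assume (H1)–(H3), and let $\{x_n\}$ be generated by Algorithm 3.9.*

*(1) If $\Omega\neq\emptyset$, then $x_n\to P_\Omega x^\dagger$.*

*(2) Assume (H4) and (1.3). If $\{x_n\}$ is bounded, then $\hat\Omega\neq\emptyset$. If $\{x_n\}$ converges strongly, or if both $\{x_n\}$ and $\{\tau_n\}$ are bounded, then $\Omega\neq\emptyset$ and $x_n\to P_\Omega x^\dagger$.*

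*(3) For every gauge violating (1.3), there are data in $\ell^2$ satisfying (H1), (H2) and (H4), with $\hat\Omega=\emptyset$, such that the following holds. For all $x_1$, $x^\dagger$ and all parameters in (H3), the sequence $\{x_n\}$ converges strongly, $\tau_n=1$, $y_n=0$ and $z_n\to0$.*

*Proof.* (1) Let $p=P_\Omega x^\dagger$ and $\varpi_n=\|x_n-p\|^2$. By (3.6), Proposition 3.11(1) applies with $r=n$ and $\varepsilon=0$. In particular, $\|\mathcal Ju_n-p\|\leqslant\|x_n-p\|$. Hence $\{x_n\}$ is bounded, and

$$\varpi_{n+1}\leqslant(1-\alpha_n)\varpi_n+2\alpha_n\langle x^\dagger-p,x_{n+1}-p\rangle.$$

Suppose that $\liminf_i(\varpi_{n_i+1}-\varpi_{n_i})\geqslant0$. By (3.18), $\tau_{n_i}\mathcal R_{n_i,n_i}+\zeta_{n_i}\to0$. Since $\tau_n\geqslant\tau_*$, Proposition 3.11(2) shows that all weak cluster points of $\{x_{n_i+1}\}$ lie in $\Omega$. Thus $\limsup_i\langle x^\dagger-p,x_{n_i+1}-p\rangle\leqslant0$, and Lemma 2.3(1) applies.

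(2) Let $\{x_n\}$ be bounded, and put $p_m=P_{\Omega_m}x^\dagger$. Then $Ap_m\in K_m$. Since $\{q_n\}$ is bounded, (H4) provides $\rho$ with $\|q_n-Ap_m\|\leqslant\rho\varphi_m$ for all $m$ and $n$.

Fix $r\geqslant1$ and $\varepsilon>0$. By (1.3), we can choose $N$ so that the error term in Lemma 3.2 is at most $\varepsilon$. The point $p=\sum\mu_mp_m$ lies in the convex set $\Omega_1$. By Lemma 3.2, applied to the points $Ap_m$, it satisfies (3.18) for every $n\geqslant r$.

If $\mathcal R_{n,r}+\zeta_n/\tau_n\geqslant2\varepsilon$ for all large $n$, then eventually

$$\|x_{n+1}-p\|^2\leqslant\|x_n-p\|^2+\alpha_n\|x^\dagger-p\|^2-\varsigma\tau_*\varepsilon.$$

This is impossible, because $\alpha_n\to0$. Since $r$ and $\varepsilon$ are arbitrary, there are $n_i\geqslant r_i\to\infty$ and a point $\bar x$ with

$$\mathcal R_{n_i,r_i}+\zeta_{n_i}/\tau_{n_i}\to0,\qquad x_{n_i}\rightharpoonup\bar x.$$

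By Proposition 3.11(2), $\bar x\in\hat\Omega$, and $\bar x\in\Omega$ if $\{\tau_n\}$ is bounded.

Suppose instead that $\{x_n\}$ converges strongly. Its limit is then $\bar x\in\hat\Omega$. By (3.6) and (3.17), $\|u_n-\bar x\|\leqslant\|x_n-\bar x\|\to0$. Passing to the limit in the definition of $x_{n+1}$ gives $\mathcal J\bar x=\bar x$, so again $\bar x\in\Omega$. In both cases part (1) applies.

(3) Take the chain of Theorem 3.4(2) with $r=2$ and $\varepsilon=0$. Put $C=Q=\ell^2$, $A=S=I$ and $B=D=F=R=0$. Then $\Omega_n=K_n$ and $\hat\Omega=\emptyset$, while $0\in Fix(W)$. Moreover, $y_n=0$, $\tau_n=1$ and

$$x_{n+1}=\alpha_nx^\dagger+(1-\alpha_n)\big((1-\varsigma)x_n+\varsigma W_nx_n\big).$$

Let $\{\tilde x_n\}$ satisfy the same recursion with $W$ in place of $W_n$. This is Algorithm 3.9 with $S=W$, $A=0$ and $T_k=I$, and with both $\delta$ and $\varsigma$ replaced by $\sqrt\varsigma$. By part (1), $\tilde x_n\to P_{Fix(W)}x^\dagger$. Furthermore,

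$$\|x_{n+1}-\tilde x_{n+1}\|\leqslant(1-\alpha_n)\|x_n-\tilde x_n\|+\|W_n\tilde x_n-W\tilde x_n\|.$$

By Lemma 3.1(3) and (2.1), $\|W_nx-Wx\|=O(\Lambda_n\varphi_n)$ uniformly on bounded sets, so the last term is summable. Lemma 2.3(2) gives $x_n\to P_{Fix(W)}x^\dagger$. Consequently $z_n=x_n-W_nx_n\to0$. $\square$

We do not know whether, under (H4) and (1.3), boundedness of $\{x_n\}$ alone implies $\Omega\neq\emptyset$. It does when the inclusion is absent, since then $\hat\Omega=\Omega$.

**COROLLARY 3.13.** *Assume (H1)–(H4) and (1.3). Let $D=0$, and let $R$ be the normal cone operator of $C$. Then either (1.1) is solvable and $x_n\to P_\Omega x^\dagger$, or (1.1) is unsolvable and $\{x_n\}$ is unbounded. For every gauge violating (1.3), this alternative fails for some data.*
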